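\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}

\title{Exact analysis of lines of fixed-cycle intersections\\ with non-increasing green times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the steady-state joint queue-length distribution of a line of fixed-cycle traffic-light (FCTL) queues with any number of signals and arbitrary offsets. Traffic may enter at every signal, with arbitrary dependence within a cycle and finite-state Markov modulation between cycles, and it leaves at the end of the line. We assume a common cycle length, green times that do not increase in the driving direction, and a total load below the capacity of the last signal. The joint generating function is then a product of finite matrices, one for each signal, each obtained from a monotone fixed-point equation. This extends the solution of Boon and van Leeuwaarden for one intersection to networks of a kind that they treated by approximate decomposition. For bounded arrivals the generating function is algebraic, and an example with two signals shows that this can fail when the green times increase. Lines fed by stable signalized side roads, with light-tailed input that is i.i.d.\ between cycles, are obtained as a limit with exponentially small error.
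\end{abstract}

\section{Introduction}\label{sec:intro}

Signals along an arterial road shape each other's traffic. A signal with a long queue sends out full platoons for many cycles in a row, and the next signal must serve these platoons together with its own side traffic. The input of a downstream intersection is therefore dependent within a cycle and also between cycles. This paper gives an exact steady-state analysis that retains both kinds of dependence, for lines in which the green times do not increase in the driving direction.

The analysis draws on the theory of a single signalized intersection and on the theory of tandem and priority queues. We review these in turn.

\vspace{.3cm}
\noindent{\bf Exact results for one intersection.} In the fixed-cycle traffic-light (FCTL) queue, a cycle has $c$ slots, of which $g$ are green. One delayed vehicle leaves in each green slot, and vehicles that meet a green light and no queue pass at once. For i.i.d.\ arrivals, Darroch \cite{darroch} found the probability generating function (pgf) of the queue length and van Leeuwaarden \cite{vl} that of the delay. Boon and van Leeuwaarden \cite{bl} allowed the arrivals within a cycle to have any joint pgf $Y(y_1,\dots,y_c)$, with different cycles independent. Their main result \cite[Theorem 3.4]{bl} expresses the pgf of the queue length at the start of a cycle as
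\begin{equation}\label{eq:bl}
\frac{\sum_{l=0}^{g-1}q_l\zeta_l(z)}{z^g-Y(z,\dots,z)},
\end{equation}
with explicit functions $\zeta_l$ and boundary probabilities $q_l$ that are computed from the zeros of the denominator. Other work replaced the zeros by contour integrals \cite{obl19,bjlt} and added multiple lanes and blockages \cite{tb}. All of these results concern one intersection.

The output of an FCTL queue is in general not independent between cycles, so \eqref{eq:bl} does not apply at the second signal of a line. The network was regarded in \cite{bl} as apparently unsolvable and was approximated by decomposition. Oblakova et al.\ \cite{obl22} later proposed an analytical model for signals in tandem and validated it against microsimulation. We know of no exact solution for two or more FCTL queues in series with general offsets and arrivals.

\vspace{.3cm}
\noindent{\bf Exact results for a line.} Tandem queues without signals have been solved for deterministic service times \cite{mor78,mor79,sk,br}, and so have fluid tandems with L\'evy or Markov-additive input \cite{ddr,dm}. The capacities in these models do not increase downstream, and a queue cannot drain while the queue that feeds it is busy. The tandem then behaves as a preemptive priority system. Signals destroy this property, because a downstream queue drains while upstream vehicles wait at a red light.

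We show that the priority structure can be restored, provided that the green times satisfy $g_1\geq\dots\geq g_N$. Vehicles beyond an explicit position in each queue are set aside and are put back later, upstream queues first. This changes no departure, and it turns the line into a priority system with finitely many phases. We solve that system by nested first-passage arguments. These go back to Neuts \cite{neuts} and Ramaswami \cite{ram} for one queue, and were applied class by class to the $M/M/1$ priority queue by Sleptchenko et al.\ \cite{ssah}.

The outcome is Theorem \ref{thm:main}. For a line of $N$ signals with a common cycle, ordered green times, finite-state Markov-modulated arrivals and a mean input per cycle below $g_N$, the joint pgf of the queue lengths is
\[
q\,(I-z_NT_NL_N)^{-1}\cdots(I-z_1T_1L_1)^{-1}\,v(z),
\]
where all vectors and matrices are finite and are specified in Section \ref{sec:main}. This is a counterpart for signalized traffic of the quasi-product forms in \cite{ddr,dm}. The case $N=1$ without modulation is the model behind \eqref{eq:bl}, and the ten-signal line without side traffic in \cite[Section 4.2]{bl} is covered exactly. The order of the matrices grows at least exponentially with $N$, so direct numerical use is limited to short lines.

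\vspace{.3cm}
\noindent{\bf Outline of the paper.} Section \ref{sec:model} introduces the model and illustrates the effect of dependence between cycles. Section \ref{sec:main} derives the exact solution. Section \ref{sec:networks} treats two settings outside its assumptions, namely increasing green times and signalized side roads, and returns to the examples of \cite{bl}. Section \ref{sec:conclusions} concludes. Three proofs are given in the appendices.

\section{Line of FCTL queues with correlated arrivals}\label{sec:model}

Subsection \ref{ss:model} lists the assumptions. Subsection \ref{ss:example} uses a small line to show why the signals have to be analyzed jointly.

\subsection{Model description}\label{ss:model}

The line consists of queues $Q^{(1)},\dots,Q^{(N)}$ with unlimited storage. A vehicle may enter at any queue, and then visits all later queues in order.

\begin{assumption}[Signal plans]\label{as:plans}
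Time is divided into slots $t=1,2,\dots$, and time $t$ is the end of slot $t$. Cycle $n=0,1,\dots$ consists of the slots $nc+1,\dots,(n+1)c$. We put $\gamma_i(t)=1$ if signal $i$ is green in slot $t$, and $\gamma_i(t)=0$ otherwise. Each $\gamma_i$ has period $c$, with $g_i\geq1$ green slots per cycle.
\end{assumption}

The green slots may lie anywhere in the cycle. Let $X_i(t)$ be the length of $Q^{(i)}$ at time $t$, and let $Y_i(t)$ and $O_i(t)$ be its external input and its output in slot $t$. Its total input is $A_i(t)=Y_i(t)+O_{i-1}(t)$, where $O_0=0$. We call slot $t$ \emph{free} for $Q^{(i)}$ if $\gamma_i(t)=1$ and $X_i(t-1)=0$.

\begin{assumption}[FCTL dynamics]\label{as:fctl}
For all $i$ and $t$,
\begin{equation}\label{eq:dyn}
X_i(t)=X_i(t-1)+A_i(t)-O_i(t),\qquad
O_i(t)=\begin{cases}A_i(t)&\text{if slot $t$ is free for $Q^{(i)}$},\\ \gamma_i(t)&\text{otherwise}.\end{cases}
\end{equation}
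\end{assumption}

These are the queue and output equations of \cite{bl}. A queue is empty both at the start and at the end of a free slot.

\begin{assumption}[Modulated arrivals]\label{as:arr}
There is an irreducible Markov chain $(J_n)$ on a finite set $\mathcal{E}$, called the environment. Let $\mathbf{Y}_n$ be the array of all $Y_i(t)$ in cycle $n$. Given the history up to time $nc$, the distribution of $(\mathbf{Y}_n,J_{n+1})$ depends only on $J_n$, and the entries of $\mathbf{Y}_n$ have finite means.
\end{assumption}

No independence between slots or between queues is required. Let $\lambda$ be the mean total number of external arrivals in a cycle when the environment is stationary.

\begin{assumption}[Ordered green times and stability]\label{as:order}
$g_1\geq g_2\geq\dots\geq g_N>\lambda$.
\end{assumption}

\begin{remark}\label{rem:travel}
Fixed travel times of $d_i$ slots from $Q^{(i)}$ to $Q^{(i+1)}$ are removed by setting the clock at $Q^{(i)}$ back by $d_1+\dots+d_{i-1}$ slots. This changes the offsets, which are arbitrary anyway. Assumption \ref{as:arr} and the joint distributions below then refer to these local clocks. The assumption holds for all travel times if, for instance, the input of $Q^{(1)}$ is as in \cite{bl} and the other queues receive independent Poisson streams.
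\end{remark}

\subsection{Motivating example}\label{ss:example}

Take $N=2$ and $c=2$, with both signals green in the first slot of a cycle only. In the second slot, $Q^{(1)}$ and $Q^{(2)}$ receive independent Poisson numbers of vehicles with means $1-2\varepsilon$ and $\varepsilon$, where $0<\varepsilon<\frac12$. This special case is a classical discrete-time tandem \cite{mor79}. At cycle starts, both $X_1$ and $X_1+X_2$ follow a recursion $Z'=(Z-1)^++\xi$ with i.i.d.\ input $\xi$, for which
\begin{equation}\label{eq:pk}
\E[Z]=\E[\xi]+\frac{\E[\xi(\xi-1)]}{2(1-\E[\xi])}.
\end{equation}
Subtracting the two means gives $\E[X_2]=1/(4\varepsilon)+\varepsilon/2$.

The decomposition of \cite{bl} replaces the output of $Q^{(1)}$ by independent Bernoulli variables with mean $1-2\varepsilon$. The sum of $X_2$ and the next Bernoulli variable again follows the recursion, and \eqref{eq:pk} gives the approximation $1-\varepsilon/2$ for $\E[X_2]$. Ignoring the dependence between cycles can thus be wrong by an unbounded factor. A related effect is known as the heavy-traffic bottleneck phenomenon \cite{sw}.

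This calculation relies on $X_1+X_2$ being a Markov chain, which already fails if side traffic reaches $Q^{(2)}$ in the green slot. Such traffic passes in state $(1,0)$ and is held up in state $(0,1)$. A different method is needed for the general line.

\section{Exact solution and algorithm}\label{sec:main}

Assumptions \ref{as:plans}--\ref{as:order} hold throughout this section. Subsection \ref{ss:prelim} bounds the green time that is lost downstream of a long queue, and establishes stability. Subsection \ref{ss:parking} uses the bound to rewrite the line as a priority system. The joint pgf is derived in Subsection \ref{ss:pgf}, and Subsection \ref{ss:dist} records some consequences.

\subsection{Preliminaries}\label{ss:prelim}

For a sequence $f$ write $f(s,t]=f(s+1)+\dots+f(t)$. The mismatch between two consecutive signals is
\[
\delta_i=\max_{0\leq s\leq t}\big(\gamma_i(s,t]-\gamma_{i-1}(s,t]\big),\qquad i=2,\dots,N.
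\]
Lengthening an interval by $c$ slots changes the difference by $g_i-g_{i-1}\leq0$. Intervals shorter than a cycle therefore suffice, and $0\leq\delta_i\leq g_i$. Define
\begin{equation}\label{eq:K}
\ell_1=0,\qquad \ell_i=\delta_2+\dots+\delta_i,\qquad K_i=g_i+\ell_i+1.
\end{equation}
Cycle $n$ is called \emph{$i$-congested} if $X_h(nc)>K_h$ for some $h\leq i$. No cycle is $0$-congested. We prove the following two properties by induction on $i$.
\begin{itemize}
\item[(a$_i$)] If all slots of $(s,t]$ lie in $i$-congested cycles, then $O_i(s,t]\geq\gamma_i(s,t]-\ell_i$.
\item[(b$_i$)] Let $n\leq n'$, and let the cycles $n+1,\dots,n'$ be $(i-1)$-congested. Then any queue that obeys \eqref{eq:dyn} with plan $\gamma_i$ and input $A_i$, and that holds at least $K_i$ vehicles at time $nc$, has no free slot in the cycles $n,\dots,n'$.
\end{itemize}
If all slots of $(s,t]$ lie in $(i-1)$-congested cycles, then (a$_{i-1}$) and the definition of $\delta_i$ give
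\begin{equation}\label{eq:feed}
A_i(s,t]\geq O_{i-1}(s,t]\geq\gamma_i(s,t]-\ell_i.
\end{equation}
For $i=1$ such an interval is empty, so \eqref{eq:feed} holds as well.

For (b$_i$), suppose that the first free slot after time $nc$ is $t+1$, and that it lies in one of the cycles $n,\dots,n'$. The queue is empty at time $t$. On the other hand, it holds at least $K_i+A_i(nc,t]-\gamma_i(nc,t]$ vehicles. The slots of cycle $n$ contribute at least $-g_i$ to this expression, and the later slots at least $-\ell_i$ by \eqref{eq:feed}. The expression is thus at least one, a contradiction.

For (a$_i$), recall that $O_i=\gamma_i$ in every slot that is not free. We may therefore assume that $(s,t]$ contains free slots for $Q^{(i)}$. Let $u$ be the first and $u'$ the last. Suppose that some cycle meeting $[u,u']$ is not $(i-1)$-congested, and let $n$ be the last such cycle. It is $i$-congested, so $X_i(nc)>K_i$. Property (b$_i$), with $n'$ the cycle of $u'$, then says that $u'$ is not free, which is false. Hence \eqref{eq:feed} applies to $(u-1,u']$. The queue is empty at times $u-1$ and $u'$, so
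\[
O_i(u-1,u']=A_i(u-1,u']\geq\gamma_i(u-1,u']-\ell_i.
\]
Adding the other slots of $(s,t]$ gives (a$_i$). This proves the first lemma.

\begin{lemma}\label{lem:cong}
Properties {\rm(a$_i$)} and {\rm(b$_i$)} hold for $i=1,\dots,N$, for every initial state and every sequence of external arrivals.
\end{lemma}

We turn to the stability of the Markov chain $(J_n,X_1(nc),\dots,X_N(nc))$. Put
\[
\Lambda=\mathcal{E}\times\{0,\dots,K_1\}\times\dots\times\{0,\dots,K_N\},
\]
and let $\tau$ be the first $n\geq1$ at which the chain is in $\Lambda$. Let $H_i(n)$ count the external arrivals at and upstream of $Q^{(i)}$ in the cycles $0,\dots,n-1$, and suppose that at most $\nu$ vehicles are present initially.

If $\tau\geq n$, then the cycles $1,\dots,n-1$ are $N$-congested. By (a$_N$), at least $(n-1)g_N-\ell_N$ vehicles have left by time $nc$, so that
\[
H_N(n)-ng_N\geq-\nu-g_N-\ell_N.
\]
Observed at the returns of the environment to its initial state, the left-hand side is a random walk with negative drift. It passes below any fixed level after a number of steps with finite mean, and Wald's identity gives $\E[\tau]<\infty$. As $\Lambda$ is finite, a stationary distribution exists.

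For uniqueness, consider two copies of the line with the same external arrivals, each starting with at most $\nu$ vehicles. Suppose that $0=n_0<n_1<\dots<n_N$ satisfy
\begin{equation}\label{eq:merge}
\nu+H_i(n_i)<g_i(n_i-n_{i-1}),\qquad i=1,\dots,N.
\end{equation}
In each copy, $Q^{(i)}$ has a free slot in the cycles $n_{i-1},\dots,n_i-1$, since it would otherwise discharge more vehicles than are available. If the upstream queues agree from time $n_{i-1}c$ on, then the two versions of $Q^{(i)}$ have the same input from that time on. The update \eqref{eq:dyn} is nondecreasing in $X_i(t-1)$, so the versions stay ordered, and they meet at a free slot of the larger one. By induction on $i$, the copies agree from time $n_Nc$ on.

By the strong law of large numbers and Assumption \ref{as:order}, suitable $n_i$ exist almost surely. Since the environment is irreducible, any two states of the chain lead to a common state. We have obtained the following.

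\begin{lemma}\label{lem:stab}
From every initial state, $\E[\tau]<\infty$. The chain has exactly one closed communicating class and a unique stationary distribution.
\end{lemma}

\subsection{Reduction to a priority system}\label{ss:parking}

We define an auxiliary Markov chain with states $(x,m)\in\Lambda\times\mathbb{N}_0^N$. The \emph{phase} $x=(x_0,x_1,\dots,x_N)$ records the environment $x_0$ and the numbers of vehicles on the road. The number $m_i$ counts vehicles of $Q^{(i)}$ that are \emph{parked} beside the road. Let $e_k$ be the unit vector for queue $k$. There are two kinds of moves.
\begin{itemize}
\item \emph{Release move.} Suppose that $m\neq0$ and that the smallest $k$ with $m_k>0$ satisfies $x_k<K_k$. The next state is then $(x+e_k,m-e_k)$.
\item \emph{Cycle move.} All other states are called \emph{settled}. In a settled state, the line is run for one cycle from $x$, without the parked vehicles. If this produces the environment $J'$ and the queue lengths $X_i'$, then $x_0$ becomes $J'$, $x_i$ becomes $\min(X_i',K_i)$, and $m_i$ increases by $(X_i'-K_i)^+$.
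\end{itemize}
A vehicle is thus released only if nothing is parked further upstream.

Start the auxiliary chain in the settled state
\begin{equation}\label{eq:init}
x_0=J_0,\qquad x_i=\min(X_i(0),K_i),\qquad m_i=(X_i(0)-K_i)^+,
\end{equation}
and let cycle move $n=0,1,\dots$ use $(\mathbf{Y}_n,J_{n+1})$. Write $(x(n),m(n))$ for the state from which this move is made. We claim that every cycle move produces the same outputs as the true line, and hence that
\begin{equation}\label{eq:ident}
X_i(nc)=x_i(n)+m_i(n),\qquad i=1,\dots,N.
\end{equation}

Assume that the outputs agree in all cycles before $n$, so that \eqref{eq:ident} holds up to and including $n$. Assume also that they agree in cycle $n$ for the queues upstream of $Q^{(i)}$. Queue $i$ then has the input $A_i$ in both systems up to time $(n+1)c$. If $m_i(n)=0$, its outputs in cycle $n$ agree as well.

Suppose that $m_i(n)>0$. Whenever vehicles are parked at queue $i$, initially or by a cycle move, $x_i$ equals $K_i$ and keeps this value until the next cycle move. So there is a last $n_*\leq n$ with $x_i(n_*)=K_i$, and the cycle moves $n_*,\dots,n-1$ park nothing at queue $i$. For $n_*<r\leq n$ we thus have
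\[
m_i(r)\geq m_i(n)>0,\qquad x_i(r)<K_i.
\]
The state $(x(r),m(r))$ is settled, so the smallest $h$ with $m_h(r)>0$ satisfies $x_h(r)=K_h$. It follows that $h<i$, and \eqref{eq:ident} gives $X_h(rc)>K_h$. Cycle $r$ is therefore $(i-1)$-congested. Moreover, $m_h$ was positive during all release moves between the cycle moves $r-1$ and $r$, so none of these took place at queue $i$.

From time $n_*c$ to the end of cycle $n$, the vehicles on the road at signal $i$ thus form an undisturbed FCTL queue with input $A_i$ and initial length $K_i$. By (b$_i$), neither this queue nor the true one has a free slot in cycle $n$. Both have output $\gamma_i$, which completes the induction.

\begin{lemma}\label{lem:park}
If the auxiliary chain starts in \eqref{eq:init}, then its cycle moves produce the outputs of the true line. At the end of each slot of cycle $n$, the true length of $Q^{(i)}$ exceeds its length in cycle move $n$ by $m_i(n)$, and \eqref{eq:ident} holds for all $n$.
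\end{lemma}

In a settled state with $m\neq0$ we have $x_k+m_k>K_k$ for some $k$. Hence $m(n)=0$ if and only if the true chain is in $\Lambda$ at time $nc$.

\subsection{Generating function solution}\label{ss:pgf}

Let $z=(z_1,\dots,z_N)$ with all $|z_i|\leq1$, and write $z^m=\prod_iz_i^{m_i}$. We seek the steady-state pgfs
\[
F_t(z)=\E\Big[\prod_{i=1}^Nz_i^{X_i(nc+t)}\Big],\qquad t=0,1,\dots,c.
\]
All vectors and matrices below are indexed by $\Lambda$. With $\E_x$ the expectation for the line started in $x\in\Lambda$, define the matrix $P_0$ and the column vectors $v_t$ by
\begin{equation}\label{eq:P0}
\begin{aligned}
P_0(x,x')&=\E_x\Big[\one_{\{J_1=x_0'\}}\prod_{i=1}^Nz_i^{(X_i(c)-K_i)^+}\one_{\{\min(X_i(c),K_i)=x_i'\}}\Big],\\
v_t(x)&=\E_x\Big[\prod_{i=1}^Nz_i^{X_i(t)}\Big].
\end{aligned}
\end{equation}
These involve a single cycle only. We also need the constant matrices
\begin{equation}\label{eq:UB}
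U_k(x,x')=\one_{\{x_k<K_k,\ x'=x+e_k\}},\qquad B_k(x,x')=\one_{\{x_k=K_k,\ x'=x\}}.
\end{equation}

Let $\M_k$ be the set of auxiliary states with $m_1=\dots=m_k=0$, so that $\M_0$ is the whole state space. We cut paths into pieces of two types.
\begin{itemize}
\item A \emph{$k$-excursion} starts with a cycle move from a settled state in $\M_k$, and ends at the next visit to $\M_k$, whether that state is settled or not.
\item A \emph{$k$-passage} starts in a state of $\M_{k-1}$ with $m_k\geq1$, and ends when $m_k$ first drops below its initial value. This happens by a release move, so the passage ends in $\M_{k-1}$ with $m_k$ reduced by exactly one.
\end{itemize}
Outside $\M_k$, the moves do not depend on $m_{k+1},\dots,m_N$ and do not decrease these numbers. They depend on $m_k$ only through its being positive. The joint law of the phases and the increments of $m$ along a $k$-excursion or a $k$-passage therefore depends only on the initial phase $x$. It can be computed from the initial state $(x,0)$ or $(x,e_k)$, respectively.

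A passage from $(x,e_k)$ with $x_k<K_k$ is a single release move. The other initial states just mentioned have the form \eqref{eq:init}, and by Lemma \ref{lem:park} the excursion or passage then contains at most $\tau$ cycle moves. By Lemma \ref{lem:stab}, the number of cycle moves has finite mean. So has the number of vehicles parked at the end, because the conditional mean number of arrivals per cycle is bounded.

Let $P_k(x,x')$ be the expectation of $z^m\one_{\{\text{phase}=x'\}}$ at the end of the $k$-excursion from $(x,0)$. For $k=0$ this agrees with \eqref{eq:P0}. Define $G_k(x,x')$ in the same way for the $k$-passage from $(x,e_k)$. Both matrices depend on $z_{k+1},\dots,z_N$ only, and both are stochastic at $z=(1,\dots,1)$. Expand
\begin{equation}\label{eq:expand}
P_{k-1}=\sum_{a=0}^\infty P_{k-1,a}\,z_k^a.
\end{equation}
A $k$-excursion consists of a $(k-1)$-excursion that parks some number $a$ of vehicles at queue $k$, followed by $a$ consecutive $k$-passages. The strong Markov property gives
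\begin{equation}\label{eq:Pk}
P_k=\sum_{a=0}^\infty P_{k-1,a}\,G_k^a.
\end{equation}
A $k$-passage is a release move if $x_k<K_k$. Otherwise it consists of a $(k-1)$-excursion followed by $a+1$ consecutive $k$-passages. Hence $G_k=U_k+B_kP_kG_k$.

To identify $G_k$ among the solutions of this equation, consider the iteration
\begin{equation}\label{eq:iter}
G^{(0)}=0,\qquad G^{(r+1)}=U_k+B_k\sum_{a=0}^\infty P_{k-1,a}\big(G^{(r)}\big)^{a+1}.
\end{equation}
Compare power series coefficientwise. By induction, the iterates increase and are bounded by $G_k$. Also by induction, $G^{(r)}$ dominates the contribution to $G_k$ of passages with at most $r$ moves. Indeed, in a passage with at most $r+1$ moves, each of the $a+1$ inner passages has at most $r$ moves. It follows that
\begin{equation}\label{eq:Gk}
G_k=\lim_{r\to\infty}G^{(r)},
\end{equation}
uniformly for $|z_i|\leq1$. For $z\in[0,1]^N$, this makes $G_k$ the minimal nonnegative fixed point of \eqref{eq:iter}.

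We next record the states that are visited along the way. To a collection of cycle moves we attach the matrix whose $(x,x')$ entry is the expected sum of $z^m\one_{\{\text{phase}=x'\}}$ over the states from which these moves are made, where $x$ is the initial phase. We use
\begin{itemize}
\item $W_k$ for all cycle moves of the $k$-excursion from $(x,0)$;
\item $R_k$ for the cycle moves of that excursion that are made from $\M_{k-1}$;
\item $V_k$ for the cycle moves of the $k$-passage from $(x,e_k)$ that are made from $\M_{k-1}$.
\end{itemize}
All three converge absolutely, since the numbers of cycle moves have finite means.

Each cycle move counted by $R_k$ opens a $(k-1)$-excursion. These shorter excursions lie inside the $k$-excursion, and together they contain each of its cycle moves exactly once. Therefore
\begin{equation}\label{eq:W}
W_0=I,\qquad W_k=R_kW_{k-1}.
\end{equation}

The first move of a $k$-excursion contributes $I$ to $R_k$. If the opening $(k-1)$-excursion parks $a$ vehicles at queue $k$, then the remaining contributions come from passages that start with $m_k=j$, for $j=a,a-1,\dots,1$. Such a passage is preceded by $a-j$ others and contributes $z_k^{j-1}V_k$. This gives $R_k=I+T_kV_k$, where
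\begin{equation}\label{eq:T}
T_k=\sum_{a=1}^\infty P_{k-1,a}\sum_{j=1}^az_k^{j-1}G_k^{a-j}.
\end{equation}
At $z=(1,\dots,1)$ the row sums of $T_k$ are the mean values of $a$, so this series converges absolutely.

A $k$-passage with $x_k<K_k$ contains no cycle move. One with $x_k=K_k$ first runs through a copy of the $k$-excursion from $(x,0)$, with one additional vehicle parked at queue $k$, and then starts afresh. Thus
\begin{equation}\label{eq:V}
V_k=B_k(z_kR_k+P_kV_k).
\end{equation}
Let $L_k=\sum_{r\geq0}(B_kP_k)^rB_k$. At $z=(1,\dots,1)$ this matrix counts the cycle moves of the passage that are made from $\M_{k-1}$ with $m_k=1$, so it converges absolutely. Then so does $\sum_{r\geq0}(B_kP_k)^r=I+L_kP_k$, and
\begin{equation}\label{eq:L}
L_k=(I-B_kP_k)^{-1}B_k.
\end{equation}
Equation \eqref{eq:V} now reads $V_k=z_kL_kR_k$. Substitution in $R_k=I+T_kV_k$ yields
\begin{equation}\label{eq:R}
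(I-z_kT_kL_k)R_k=I.
\end{equation}

Finally, the $N$-excursions are the excursions of the true chain between successive visits to $\Lambda$. The constant matrix $P_N$ is therefore the transition matrix of the true chain watched on $\Lambda$, and by Lemma \ref{lem:stab} it has one closed class. Let $q(x)$ be the stationary probability of $x\in\Lambda$. Then $qP_N=q$, and the stationary distribution is the sum over $x\in\Lambda$ of $q(x)$ times the expected occupation measure of the excursion from $x$. By Lemma \ref{lem:park}, a cycle that starts in the auxiliary state $(x',m)$ contributes $z^mv_t(x')$ to the pgf at slot $t$. Hence $F_t=qW_Nv_t$. Together with \eqref{eq:W} and \eqref{eq:R}, this proves the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:plans}--\ref{as:order} hold. Starting from \eqref{eq:P0} and \eqref{eq:UB}, define for $k=1,\dots,N$ the finite matrices $G_k$ by \eqref{eq:iter}--\eqref{eq:Gk}, $P_k$ by \eqref{eq:Pk}, $T_k$ by \eqref{eq:T} and $L_k$ by \eqref{eq:L}. The line has a unique steady state, and for $t=0,\dots,c$ and $|z_1|,\dots,|z_N|\leq1$,
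\begin{equation}\label{eq:main}
F_t(z)=q\,(I-z_NT_NL_N)^{-1}(I-z_{N-1}T_{N-1}L_{N-1})^{-1}\cdots(I-z_1T_1L_1)^{-1}\,v_t.
\end{equation}
All inverses exist, and the factor with index $k$ depends on $z_k,\dots,z_N$ only. The row vector $q$ is the unique solution of $qP_N=q$ for which $F_0(1,\dots,1)=1$.
\end{theorem}

\begin{remark}
For $N=1$, $|\mathcal{E}|=1$ and green slots $1,\dots,g$, the function $F_0$ is \eqref{eq:bl}, and the constants $q_0,\dots,q_{g-1}$ in that formula are entries of $q$. As usual in the matrix-analytic approach, they are found without locating zeros or assuming that these are simple. For $N\geq2$, equation \eqref{eq:Pk} eliminates the queues one at a time by substituting the matrix $G_k$ for the variable $z_k$. The variables that remain in $G_k$ keep track of the vehicles that pile up downstream while $Q^{(k)}$ is being cleared.
\end{remark}

\begin{remark}
The matrix $P_0$ can be found by a finite enumeration, even for unbounded arrivals. Let $\bar K=c+\max_iK_i$. A batch $Y_i(t)\geq\bar K$ either leaves the line within its slot, or stops at a queue $Q^{(j)}$ that holds at least $K_j$ vehicles for the rest of the cycle. One more vehicle in this batch changes neither the free slots nor the next phase, and it multiplies the weight in \eqref{eq:P0} by $1$ or by $z_j$. It is therefore enough to distinguish the values of the array $\min(\mathbf{Y}_0,\bar K)$. This takes the place of the lattice path enumeration in \cite{bl}.
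\end{remark}

Algorithm \ref{alg:main} lists the steps in order.

\begin{algorithm}[ht]
\caption{The joint pgf $F_t(z)$}\label{alg:main}
\begin{algorithmic}[1]
\State Find $K_1,\dots,K_N$ from the signal plans by \eqref{eq:K}
\State Find $P_0$ and $v_t$ from the arrival distribution by \eqref{eq:P0}
\For{$k=1$ to $N$}
  \State Expand $P_{k-1}$ in powers of $z_k$ as in \eqref{eq:expand}
  \State Obtain $G_k$ as the limit of \eqref{eq:iter}
  \State Form $P_k$, $T_k$ and $L_k$ by \eqref{eq:Pk}, \eqref{eq:T} and \eqref{eq:L}
\EndFor
\State Solve $qP_N=q$, and scale $q$ so that \eqref{eq:main} equals one at $z=(1,\dots,1)$
\State \Return the product \eqref{eq:main}
\end{algorithmic}
\end{algorithm}

\subsection{Queue length distribution}\label{ss:dist}

The pgf of $Q^{(k)}$ at the end of slot $t$ follows from \eqref{eq:main} by putting $z_i=1$ for $i\neq k$. Averaging over $t=1,\dots,c$ gives the pgf in a randomly chosen slot. The first $k$ queues form a line that satisfies the assumptions by itself, so one may take $N=k$ for this purpose.

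When the number of arrivals per cycle is bounded, \eqref{eq:bl} is a rational function. For a line, $P_0$ and $v_t$ then have polynomial entries. Appendix \ref{app:alg} shows that each step of Algorithm \ref{alg:main} preserves algebraicity, which gives the following.

\begin{corollary}\label{cor:alg}
If Assumptions \ref{as:plans}--\ref{as:order} hold and the number of external arrivals per cycle is bounded, then each $F_t$ is algebraic over $\mathbb{R}(z_1,\dots,z_N)$.
\end{corollary}

\section{Further network settings}\label{sec:networks}

We now consider signals that feed a signal with a longer green time. Subsection \ref{ss:incr} shows that the solution can then be of a different nature. Subsection \ref{ss:side} shows that Theorem \ref{thm:main} still gives the steady state as a limit when the short green times are on side roads. Subsection \ref{ss:two} applies the results to the examples of \cite{bl}.

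\subsection{Increasing green times}\label{ss:incr}

Take $N=2$ and $c=3$. Signal 1 is green in the first slot of a cycle, and signal 2 in the first two slots. External traffic arrives in the third slot only. The numbers of arrivals at the two queues are $(0,0)$, $(2,0)$ or $(0,2)$, each with probability $\frac13$, independently between cycles. The mean flows through the signals are $\frac23<g_1=1$ and $\frac43<g_2=2$, and the only assumption that fails is the ordering of the green times. Appendix \ref{app:trans} proves the following.

\begin{proposition}\label{prop:trans}
This line has a unique steady state, and its joint pgf $F_0(z_1,z_2)$ is not algebraic.
\end{proposition}

The ordering of the green times can therefore not be omitted from Corollary \ref{cor:alg}, even for two signals.

\subsection{Signalized side roads}\label{ss:side}

Add $N'$ side roads to a line with $g_1\geq\dots\geq g_N$. Side road $h$ is an FCTL queue with cycle length $c$ and $g_h'$ green slots. It has external arrivals only, and its output joins one of the queues of the line. No relation between $g_h'$ and the $g_i$ is imposed.

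\begin{assumption}[Side roads]\label{as:side}
The arrays of all external arrivals, to the line and to the side roads, are i.i.d.\ over the cycles. Their total in one cycle has a finite exponential moment and a mean below $g_N$. The mean input per cycle of side road $h$ is below $g_h'$.
\end{assumption}

In the network with \emph{cap} $b$, each side queue is reduced to at most $b$ vehicles at the end of every cycle, and the excess is discarded. The vector of side queue lengths is then a finite Markov chain. It has one closed class, by the argument around \eqref{eq:merge}. With this class as the environment, the traffic that enters the line satisfies Assumptions \ref{as:arr} and \ref{as:order}. Theorem \ref{thm:main} thus gives the exact steady-state distribution $\pi_b$ of $(X_1,\dots,X_N)$ at cycle starts. The effect of the cap is estimated in Appendix \ref{app:side}.

\begin{proposition}\label{prop:side}
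Let $g_1\geq\dots\geq g_N$, and let Assumption \ref{as:side} hold. The network without a cap has a unique steady state. If $\pi_\infty$ is the corresponding distribution of $(X_1,\dots,X_N)$ at cycle starts, then there are $C,\kappa>0$, depending on the network but not on $b$, such that
\[
\|\pi_b-\pi_\infty\|_{\rm TV}\leq C\ee^{-\kappa b}\qquad\text{for all }b\geq1.
\]
\end{proposition}

\subsection{Two example networks}\label{ss:two}

The first network in \cite[Section 4.2]{bl} has ten signals with $c=20$ and $g_i=10$, travel time $d$, and Poisson input with mean $9$ per cycle at the first signal. By Remark \ref{rem:travel}, Theorem \ref{thm:main} applies for every $d$. For $0\leq d\leq20$ we have $\delta_i=\min(d,20-d)$. With $d=5$ this gives $K_i=11+5(i-1)$, so the matrices have order $204$ for the first two signals and $4488$ for the first three. For all ten signals the formula is exact, but the matrices are far too large to store.

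The second network has a mean input of $3$ per cycle at the first signal, and nine side roads with three green slots and Poisson input with mean $\frac23$ per cycle. Assumption \ref{as:side} holds, because $3+9\cdot\frac23<10$ and $\frac23<3$. Here we do not obtain a finite formula. The steady state is the limit of the exact solutions $\pi_b$, with the error bound of Proposition \ref{prop:side}.

\section{Conclusions}\label{sec:conclusions}

A line of FCTL queues with a common cycle, non-increasing green times and finite-state Markov-modulated input can be solved exactly whenever its load is below the capacity of the last signal. Downstream of a long queue only a bounded amount of green time is lost, whatever the offsets. The effects of offsets and free flow can therefore be confined to a finite phase, and the joint pgf becomes a product with one matrix factor for each signal.

We have not addressed how to reduce the number of phases, which would be needed for numerical work on long lines. Nor do the results cover traffic that turns off between signals. For general green times, Proposition \ref{prop:trans} shows that an exact solution must go beyond algebraic functions, even for bounded arrivals.

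\appendix

\section{Algebraicity for bounded arrivals}\label{app:alg}

We prove Corollary \ref{cor:alg} with two facts from \cite[Sections 2.2 and 8.1]{bcr}. First, a set defined by a first-order formula in terms of semialgebraic sets is semialgebraic. Second, a real analytic function on a connected open semialgebraic set is semialgebraic if and only if it is algebraic.

The entries of $P_0$ are polynomials. Suppose that those of $P_{k-1}$ are algebraic. Let $w=(z_{k+1},\dots,z_N)$ range over $(0,1)^{N-k}$, and $z_k$ over the open unit disk. The real and imaginary parts of the entries of $P_{k-1}$, and of their derivatives in $z_k$, are analytic and algebraic in $(\operatorname{Re}z_k,\operatorname{Im}z_k,w)$. They are therefore semialgebraic.

For a substochastic matrix $G$ put $\Phi(G,w)=\sum_aP_{k-1,a}(w)G^a$. If $f_{xx'}$ denotes $P_{k-1}(x,x')$ as a function of $z_k$, then
\[
\Phi(G,w)(x,x'')=\sum_{x'\in\Lambda}f_{xx'}(G)(x',x'').
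\]
When the spectral radius of $G$ is below one, $f_{xx'}(G)=p(G)$, where $p$ is the Hermite interpolation polynomial of $f_{xx'}$ at the eigenvalues of $G$, counted with multiplicity. This involves derivatives of order less than $|\Lambda|$ and can be expressed by a first-order formula. For any substochastic $G$ we have $\Phi(G,w)=\lim_{\theta\uparrow1}\Phi(\theta G,w)$. Hence $\Phi$ is semialgebraic.

By \eqref{eq:Gk}, $G_k(w)$ is the entrywise smallest substochastic solution of $G=U_k+B_k\Phi(G,w)G$. Thus $G_k$ and $P_k=\Phi(G_k,w)$ are semialgebraic in $w$. They are analytic and hence algebraic, and their polynomial equations extend to the polydisk by analytic continuation. For $k=N$ they are constant. This completes the induction.

The entries of $L_k$ are algebraic by \eqref{eq:L}. Those of $T_k$ are algebraic because \eqref{eq:T} gives $T_k(z_kI-G_k)=P_{k-1}-P_k$, and $\det(z_kI-G_k)$ is a monic polynomial in $z_k$. Since $q$ is constant and $v_t$ is polynomial, \eqref{eq:main} is algebraic.\qed

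\section{The example with increasing green times}\label{app:trans}

We prove Proposition \ref{prop:trans}. Away from the axes, the chain moves like a clocked buffered switch, and the meromorphic continuation below follows the method used for that model in \cite{jaffe,cohen}.

With $(\xi_1,\xi_2)$ the arrivals in the third slot, the queue lengths at cycle starts satisfy
\[
X_1'=(X_1-1)^++\xi_1,\qquad X_2'=(X_2+\one_{\{X_1>0\}}-2)^++\xi_2.
\]
Coordinate $i$ is dominated by the recursion $Z'=(Z-1)^++\xi_i$, which is stable since $\E[\xi_i]=\frac23$. The state $(0,0)$ can be reached from everywhere. So there is a unique stationary distribution $(p_{ij})$. Repeated arrivals $(2,0)$ lead from $(0,0)$ to $(2,0),(3,0),\dots$, and hence $p_{i0}>0$ for all $i\geq2$.

Write $F_0(u,w)=p_{00}+f(u)+h(w)+D(u,w)$, where $f(u)=\sum_{i\geq1}p_{i0}u^i$ and $h(w)=\sum_{j\geq1}p_{0j}w^j$. For $0<|u|,|w|\leq1$, stationarity gives
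\[
F_0(u,w)=\frac{1+u^2+w^2}{3}\Big(\frac{D(u,w)}{uw}+\frac{f(u)}{u}+\frac{h(w)-p_{01}w}{w^2}+p_{01}+p_{00}\Big).
\]
On the conic $1+u^2+w^2=3uw$ the term $D$ cancels, and
\begin{equation}\label{eq:kernel}
w(w-1)f(u)+(u-w)h(w)+w\big(p_{01}u(w-1)+p_{00}(uw-1)\big)=0.
\end{equation}
With $\phi=(1+\sqrt5)/2$, the conic is parametrized bijectively by
\[
u(s)=\frac{s/\phi+\phi/s}{\sqrt5},\qquad w(s)=\frac{\phi s+1/(\phi s)}{\sqrt5},\qquad s\in\mathbb{C}\setminus\{0\}.
\]
Since $\phi+1/\phi=\sqrt5$, the function $f(u(s))$ is analytic for $1<|s|<\phi^2$, and $h(w(s))$ is analytic for $\phi^{-2}<|s|<1$. Both are continuous up to the unit circle, where \eqref{eq:kernel} holds. By Morera's theorem, \eqref{eq:kernel} continues both meromorphically to $\phi^{-2}<|s|<\phi^2$.

Suppose that both are meromorphic for $\rho^{-1}<|s|<\rho$, with $\rho\geq\phi^2$. The symmetry $u(\phi^2/s)=u(s)$ continues the first function outwards to $|s|<\phi^2\rho$. The symmetry $w(\phi^{-2}/s)=w(s)$ continues the second inwards to $|s|>(\phi^2\rho)^{-1}$. Equation \eqref{eq:kernel} then continues both to the whole larger annulus. By induction, both are meromorphic on $\mathbb{C}\setminus\{0\}$ and keep their symmetries. It follows that $f$ and $h$ are meromorphic on $\mathbb{C}$, and that \eqref{eq:kernel} holds on the entire conic.

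Assume now that $F_0$ is algebraic. Then $f$ and $h$ are algebraic, and being meromorphic on $\mathbb{C}$ they are rational. Suppose that they have a pole, and let $r$ be one of largest modulus among the poles of both functions. Then $|r|\geq1$. The two solutions $r'$ of $1+r^2+r'^2=3rr'$ have sum $3r$, so one of them satisfies $|r'|\geq\frac32|r|$.

If $r$ is a pole of $f$, use \eqref{eq:kernel} at $(u,w)=(r,r')$, where $w(w-1)\neq0$. If $r$ is a pole of $h$, use it at $(u,w)=(r',r)$, where $u-w\neq0$. In both cases $r'$ is a pole of the other function, which contradicts the choice of $r$. So $f$ is a polynomial, and this contradicts $p_{i0}>0$ for all $i\geq2$.\qed

\section{Error bound for capped side roads}\label{app:side}

We prove Proposition \ref{prop:side}. Start the networks with caps $b\leq\infty$ empty, and give them the same external arrivals. The constants $C,\kappa>0$ may change from line to line, but they do not depend on $b$ or on time.

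We first bound the contents. Let $H_h'[u,n)$ and $H[u,n)$ count the external arrivals in the cycles $u,\dots,n-1$ at side road $h$ and in the whole network. Looking back to its last free slot, or to time zero, we see that side queue $h$ holds at most
\[
\max_{0\leq u\leq n}\big(H_h'[u,n)-g_h'(n-u-1)\big)
\]
vehicles at time $nc$, even before the cap is applied. By Chernoff's bound and a sum over $u$, this number exceeds $j$ with probability at most $C\ee^{-\kappa j}$.

Let $S(u)$ be the total content of the side roads at time $uc$. For $n\geq1$, look back to the last cycle $u<n$ that is not $N$-congested; cycle $0$ is one such cycle. Lemma \ref{lem:cong} holds for any input, so the line contains at most
\[
K_1+\dots+K_N+\ell_N+\max_{0\leq u<n}\big(S(u)+H[u,n)-g_N(n-u-1)\big)
\]
vehicles at time $nc$. For fixed $u$, the variables $S(u)$ and $H[u,n)$ are independent. Chernoff's bound and a sum over $u$ give
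\begin{equation}\label{eq:tail}
\P(\text{the network contains more than $j$ vehicles at time $nc$})\leq C\ee^{-\kappa j}.
\end{equation}

Number all $N+N'$ queues, with the side roads first and the line in its own order. The argument around \eqref{eq:merge} applies to this numbering for every $b\leq\infty$, because the cap is monotone and only removes vehicles. Each network thus has at most one stationary distribution. By \eqref{eq:tail}, the time averages of its distributions at cycle starts are tight. Their limit points are stationary, so the stationary distribution exists and the averages converge to it.

Now compare the caps $b$ and $\infty$ during the cycles $n-b,\dots,n-1$, where $n\geq b$. The probability that the cap removes a vehicle in these cycles is at most $bC\ee^{-\kappa b}$. If it removes none, both networks follow the same dynamics. Choose $\varepsilon\in(0,1)$ so small that, for every queue, the mean external input per cycle at and upstream of it is less than $1-\varepsilon$ times its green time. Apply \eqref{eq:merge} from time $(n-b)c$ on, with $\nu$ the larger of the two contents at that time and
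\[
n_0=0,\qquad n_i=\big\lfloor\varepsilon^{N+N'-i}\,b\big\rfloor,\qquad i=1,\dots,N+N'.
\]
For large $b$ these numbers increase strictly, they grow linearly in $b$, and $n_i-n_{i-1}\geq(1-\varepsilon)n_i-1$. By \eqref{eq:tail} and Chernoff's bound, each inequality in \eqref{eq:merge} fails with probability at most $C\ee^{-\kappa b}$.

The two networks therefore differ at time $nc$ with probability at most $C\ee^{-\kappa b}$, where small values of $b$ are absorbed in $C$. Averaging over $n$ proves the proposition.\qed

\end{document}
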